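# The limiting distribution of inverse participation ratios in critical power-law random banded matrices at weak hopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse participation ratios (IPR) $P_q$ are studied at a fixed energy in the real symmetric critical power-law random banded matrix ensemble of size $N$ and bandwidth $b$. For $1<q<q_c\simeq2.4056$ it is proved that $P_q/\langle P_q\rangle$ has a limiting distribution as $b\to0$ and $b\ln N\to\infty$. No upper bound on $N$ is needed, so $N$ may be sent to infinity first. The limit is the fixed point of the kinetic equation of Mirlin and Evers and has their power-law tail. For $q=2$ it is the law of $1/\chi^2_3$. Freezing of the typical exponents for $q\ge q_c$ is proved in the same limit.

## I. Introduction

At an Anderson transition the eigenfunctions are multifractal: their inverse participation ratios
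$$P_q(\psi)=\sum_i|\psi(i)|^{2q}\tag{1}$$
decay as anomalous powers of the system size. Fyodorov and Mirlin [2] conjectured that the normalized IPR has a size-independent distribution. Parshin and Schober [3] proposed instead that the fractal dimension itself fluctuates.

A standard testing ground is the critical power-law random banded matrix (PRBM) ensemble [4]. We consider its real version. The matrix $H$ is symmetric and indexed by the ring $\mathbb Z/N\mathbb Z$. Its entries are independent centered Gaussians of variance $S(\mathrm{dist}(i,j))$, where
$$S(r)=\Big[1+\frac{N^2\sin^2(\pi r/N)}{\pi^2b^2}\Big]^{-1}.\tag{2}$$

For $b\ll1$, Mirlin and Evers [1] used Levitov's resonance renormalization group [5] to write a kinetic equation for the IPR distribution. They found its fixed point numerically, and obtained the tail index from a scaling Ansatz. The derivation is heuristic. It treats resonances as isolated and independent, and it does not control the errors accumulated over $\ln N$ scales.

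Later analytical work on this regime is perturbative; see [6–8]. The rigorous results known to us concern the hierarchical model off criticality [9], localization lengths [10], or the Rosenzweig–Porter model [11]. We know of no published proof concerning the critical IPR distribution.

Here we prove the predicted limit law for the matrix ensemble itself, with errors that vanish as $b\to0$ uniformly in $N\gg e^{1/b}$. We also find the law of $P_2$ in closed form. The formula rests on an identity known from inelastic Maxwell gases and wealth models [12–14], which does not seem to have been applied to the IPR.

Section II states the results. Section III proves locality estimates. Section IV treats the resonances and the moments, and Sec. V identifies the limit.

## II. IPR statistics

### A. Summary of the results

Fix an energy $E\in\mathbb R$. Probabilities and averages $\langle\cdot\rangle$ of eigenvector observables refer to the measure $\mathbb E\sum_\alpha\delta(E-E_\alpha)\delta_{\psi_\alpha}$, normalized to one.

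For the Laplace transform $\varphi(t,s)$ of $P_q$, the kinetic equation [1, Eq. (44)] reads
$$\partial_t\varphi(t,s)=\int_{1/2}^1\big[\varphi(t,sx^q)\,\varphi(t,s(1-x)^q)-\varphi(t,s)\big]\nu(dx),\qquad \nu(dx)=\frac{2\,dx}{\pi[x(1-x)]^{3/2}}.\tag{3}$$
Put
$$\kappa(q)=\int[1-x^q-(1-x)^q]\,\nu(dx)=\frac4{\sqrt\pi}\frac{\Gamma(q-1/2)}{\Gamma(q-1)}.\tag{4}$$
This function is strictly concave, and $\kappa(q)/q$ has its maximum at $q_c\simeq2.4056$. For $1<q<q_c$ let $x_q>1$ solve $\kappa(qx_q)=x_q\kappa(q)$.

Let $(m_i(t))$ be the homogeneous fragmentation in which a mass splits in proportions $x,1-x$ at rate $\nu(dx)$. We quote three facts, for $1<q<q_c$.

- The martingale $e^{\kappa(q)t}\sum_im_i(t)^q$ converges to a positive variable $X_q$ of mean one [15].
- The function $\mathbb E\exp(-se^{-\kappa(q)t}X_q)$ solves (3) [16].
- $\mathbb P(X_q>z)\sim C_qz^{-x_q}$ with $C_q>0$ [17]. The theorem of [17] is applied to the weights $C_i=e^{\kappa(q)}m_i(1)^q$. They are nonarithmetic, have bounded sum, and satisfy $\mathbb E\sum C_i=\mathbb E\sum C_i^{x_q}=1$.

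**Theorem.** *Fix $E$. Let $b\to0$ and $N\to\infty$ in any way such that $t=be^{-E^2/2}\ln N\to\infty$.*

*(a) For $1<q<q_c$, the ratio $P_q/\langle P_q\rangle$ converges in distribution to $X_q$, and $t^{-1}\ln\langle P_q\rangle\to-\kappa(q)$.*

*(b) $1/X_2$ is a $\chi^2$ variable with three degrees of freedom. Thus $X_2$ has density*
$$(2\pi)^{-1/2}z^{-5/2}e^{-1/(2z)},\qquad z>0.\tag{5}$$

*(c) For $q\ge q_c$, $t^{-1}\ln P_q\to-q\kappa(q_c)/q_c$ in probability.*

In particular, fix $q\in(1,q_c)$ and a sufficiently small $b$. Then for all large $N$ the law of $P_q/\langle P_q\rangle$ is close to that of $X_q$, and the median of $P_q$ is within constant factors of its mean.

### B. Eigenvectors at a fixed energy

Let $\rho$ be the standard normal density of the potentials $V_i=H_{ii}$. For $\Lambda\ni x$ let $H_\Lambda$ be the restriction of $H$, and let $G$ be the inverse of $H_{\Lambda\setminus x}-z$, extended by zero. Define
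$$u=\delta_x-GH_\Lambda\delta_x,\qquad Z=\|u\|^2,\qquad\psi=u/\|u\|,\qquad\zeta=z+(H_\Lambda GH_\Lambda)_{xx}.\tag{6}$$
We call $u$ the vector rooted at $x$. Schur's formula gives $(H_\Lambda-z)^{-1}_{xx}=1/(V_x-\zeta)$. So $E$ is an eigenvalue when $V_x=\zeta(E)$, and $\zeta'(E)=Z=\psi(x)^{-2}$. Integrating over $V_x$ gives, for bounded even $F$,
$$\mathbb E\sum_\alpha\delta(E-E_\alpha)\psi_\alpha(x)^2F(\psi_\alpha)=\mathbb E[\rho(\zeta)F(\psi)].\tag{7}$$
The right side is continuous in $E$ and defines the left side at every energy. In particular $\langle P_q\rangle=\mathbb E[\rho(\zeta)Z^{1-q}]/\mathbb E\rho(\zeta)$.

We follow $u$ as $\Lambda$ grows through dyadic balls. There are two difficulties. The hopping across the boundary of a ball involves all smaller scales. Moreover, averages weighted by $Z^{1-q}$ are dominated by rare configurations. Section III deals with both.

## III. Locality

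### A. Notation and a priori estimates

Throughout, $b$ is small and $L=\lceil\ln(1/b)\rceil$. Constants $C,c$ do not depend on $b$, $N$ or the length scales. In this section they do not depend on $E$ either.

A *domain* is a set that meets each arc of length $N/3$ in at most four arcs. Balls have radius at most $N/8$. We write $B_k=B(x,2^k)$ and $z_k=E+i2^{-k}$. A *weight* is a diagonal matrix $a\ge0$, and $|v|_a=\|a^{1/2}v\|$. Matrix norms are Hilbert–Schmidt unless marked otherwise.

Let $z=E+i\eta$ with $\eta\ge0$. A *solution* is either $u=Gf$, with $G=(H_\Lambda-z)^{-1}$ and a fixed matrix $f$, or a rooted vector (6). Its *source* is the support of $f$, or the root. If $A=H_\Lambda-z$ is changed to $A'$, then in both cases
$$u'-u=-G'(A'-A)u.\tag{8}$$

A superscript $\Gamma$ means that $-i\Gamma$ is added to $A$, for a weight $\Gamma$. The Ward identity $G^{\Gamma*}(\Gamma+\eta)G^\Gamma=\operatorname{Im}G^\Gamma$ gives $\|\Gamma^{1/2}G^\Gamma\Gamma^{1/2}\|_{\rm op}\le1$. Hence
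$$|u^\Gamma|_\Gamma\le2|u|_\Gamma,\quad|u|_\Gamma\le(1+\|\Gamma^{1/2}G\Gamma^{1/2}\|)\,|u^\Gamma|_\Gamma,\quad\|u(E)-u(z)\|\le|z-E|\,\|G(E)\|\,\|u(z)\|.\tag{9}$$
Also, $\|u(E+i\eta)\|$ decreases with $\eta$.

**Tempered probabilities.** Fix one or two *centers* and $0<\alpha\le1/10$. Let $\mathcal F_k$ be generated by the restrictions of $H$ to the balls of radius $2^k$ around the centers. It is trivial for $k<0$.

A variable $w\ge0$ is *tempered at scale $k$* if, for every $i\ge0$, it has an $\mathcal F_{k-i}$-measurable majorant of mean at most $2^{\alpha i}$. Put $\mathbb E_kX=\sup_w\mathbb E[wX]$ over such $w$, and $\mathbb P_k(\Omega)=\mathbb E_k1_\Omega$. Then $\mathbb P_k$ is subadditive, and
$$\mathbb P\le\mathbb P_l\le\mathbb P_k\le2^{\alpha(k-l)}\mathbb P_l\qquad(l\le k).\tag{10}$$
So bounded shifts of $k$ only change constants. The phrase "off $\epsilon$" means outside an event of $\mathbb P_k$-probability $O(\epsilon)$. Estimates for $\alpha=1/10$ imply those for smaller $\alpha$.

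**Lemma 1.** *Let $w\ge0$ and $K\ge1$. Suppose that for each $i\ge1$ we have $w\le w_i$ outside an event of $\mathbb P_{k-i}$-probability at most $K2^{-c_1i}$. Suppose that $w_i$ is $\mathcal F_{k-i}$-measurable and $\mathbb Ew_i\le A2^{\delta i}$, where $\delta\le\min(\alpha,c_1/2)$. Then*
$$\mathbb E[w;\Omega]\le CKA\,\mathbb P_k(\Omega)^{1/2}.$$

*Proof.* Let $I\ge1$ be the least index from which on no exceptional event occurs. It is finite by Borel–Cantelli. The variable $w1_{I\le i}/(A2^{\delta i})$ is tempered at scale $k-i$. Hence $\mathbb E[w;I=i+1]\le CKA2^{-c_1i/2}$ and $\mathbb E[w;\Omega,I\le i]\le A2^{c_1i/2}\mathbb P_k(\Omega)$. Split at $2^{c_1i}\approx1/\mathbb P_k(\Omega)$. ∎

**Cuts.** A *cut of scale $n\ge1$* divides $\Lambda$ into $I$, its intersection with a ball of radius at most $4n$, and $O=\Lambda\setminus I$. The *cut points* are the two half-integer end points of the ball, and possibly two further half-integers. They are always at distance at least $c2^k$ from the centers. Let $d_i$ be $1/2$ plus the distance from $i$ to the cut points.

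For a *depth* $J\ge1$ put
$$s=ne^{-J},\qquad\gamma_J(i)=\frac n{(d_i+s)(d_i+n)},\qquad\chi_J=1_{d\le s},\qquad\chi_0=1.$$
Then $\sum\gamma_J\le CJ$.

Let $H^{(J)}$ be the matrix in which the variances between $I$ and $O$ are reduced to $S(\max(\mathrm{dist},s))$. Let $H^{(0)}=H_I\oplus H_O$. We realize these matrices with one Brownian motion for each pair of sites. Then $H^{(J)}=H$ if $s<1$. For $J<J'$ the increment $H^{(J')}-H^{(J)}$ is independent of $H^{(J)}$ and supported where $\chi_J=1$.

Write $\gamma=\gamma_{J'}$, with its own $s$. We have $d_i+d_j\le\mathrm{dist}(i,j)+1$ across the cut, and $|S'(r)|\le Cb^2r^{-3}$. So the variances $\sigma$ of the increment satisfy
$$\sigma_{ij}\le Cb^2\gamma_i\gamma_j,\qquad|\sigma_{ij}-\sigma_{ij'}|\le Cb^2\gamma_i\gamma_j/(d_j+s)$$
for neighbors $j,j'$ on the same side.

Divide $I$ and $O$ into boundedly many arcs along which $d$ increases. Let $T_j$ be the sum of the diagonal entries of $G$ along such an arc up to $j$. Summation by parts gives
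$$\Big|\sum_j\sigma_{ij}G_{jj}\Big|\le Cb^2\gamma_i\,\mathcal T(G),\qquad\mathcal T(G)=\sum_{\rm arcs}\Big[\sum_j\frac{\gamma_j|T_j|}{d_j+s}+\gamma_{\rm last}|T_{\rm last}|\Big].\tag{11}$$
Note that $\mathcal T(G)\le C\sum\gamma_j|G_{jj}|$.

**Lemma 2.** *The following hold for $H$ and all interpolating matrices. Let $A\ge1$, $\sum a\le A$, and $a\le C2^{-k}$ within distance $c2^k$ of the centers. Let $\gamma=\gamma_J$.*

*(a) $\mathbb E_k\sum a_j\operatorname{Im}G^\Gamma_{jj}\le CA$.*

*(b) $\|a^{1/2}Ga^{1/2}\|\le\lambda$ off $A/\lambda$.*

*(c) $\mathbb E_k\mathcal T(G^{\theta\gamma})^2\le CJ^2(1+1/\theta)$. The same holds if the weight and the arcs are restricted to the support of a cutoff $\chi$.*

*(d) At real energy, $\mathcal T(G)\le\lambda$ off $J^2/\lambda$.*

*Proof.* (a) Integration over $V_j$ gives $\mathbb E\operatorname{Im}G_{jj}^\Gamma\le C$. This is Wegner's estimate [18]. For sites at distance about $2^l\le2^k$ from a center, use the majorant of $w$ on $\mathcal F_{l-1}$. The cost $2^{\alpha(k-l)}$ is outweighed by their total weight $C2^{l-k}$.

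(b) Take $\Gamma=a/\lambda$ and $B=\Gamma^{1/2}G^\Gamma\Gamma^{1/2}$. By the Ward identity and (a), $\|B\|\le1/2$ off $A/\lambda$. Now use $\Gamma^{1/2}G\Gamma^{1/2}=B(1+iB)^{-1}$.

(c) If $\theta a\le\Gamma$, then averaging over the potentials on the support of $a$ gives
$$\mathbb E|\operatorname{Tr}aG^\Gamma|^2\le C\Big(\sum a\Big)^2+C\sum a/\theta.\tag{12}$$
To see this, write a principal $2\times2$ block of $G^\Gamma$ as $g=(V-M)^{-1}$ with $\operatorname{Im}M>0$. Minami's lemma [19] states that $\int\det\operatorname{Im}g\,dV_1dV_2\le\pi^2$. The representation $\det g=-\pi^{-2}\int_{\mathbb C^2}e^{-i\langle\phi,(V-M)\phi\rangle}d\phi$ gives $|\mathbb E\det g|\le C$.

For $X=\operatorname{Tr}aG^\Gamma$, expand $|X|^2=\operatorname{Re}X^2+2(\operatorname{Im}X)^2$ in these determinants. The remainder is at most $3\|a^{1/2}G^\Gamma a^{1/2}\|^2\le3\theta^{-1}\operatorname{Im}X$. This proves (12).

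It follows that $\|\gamma_jT_j\|_{L^2}\le C(1+\theta^{-1/2})(\gamma_jd_j)^{1/2}$. The part of $T_j$ from a shell of radius $2^l$ around a center has an extra factor $2^{(l-k)/2}$. Sum by Minkowski's inequality, using the majorants as in (a).

(d) The spectral theorem gives $\sum a_j|G_{jj}-G_{jj}^{\theta a}|\le\theta\|a^{1/2}Ga^{1/2}\|^2$. Take $a=\gamma$ and $\theta=1/\lambda$, and use (b) and (c). ∎

The argument for (d) also applies to $a_j=b^{-2}S(\mathrm{dist}(x,j))$, $j\ne x$. Since $\zeta-E$ is a Gaussian quadratic form in the hoppings at $x$, it gives
$$\mathbb P(|\zeta(E)-E|>b^2\lambda)\le C\lambda^{-1/2}.\tag{13}$$

### B. Switching on the hopping across a cut

We use Itô calculus for the resolvent; compare [9]. Let $W_t$, $0\le t\le1$, have independent Brownian entries of variance $t\sigma_{ij}$, with $\sigma_{ii}=0$ and $\sigma_{ij}\le\omega_i\omega_j$. Let $G_t=(A+W_t)^{-1}$, where $A$ is fixed and complex symmetric, possibly with a root deleted. Put
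$$\Theta_t=\|\omega^{1/2}G_t\omega^{1/2}\|+\max_i\omega_i^{-1}\Big|\sum_j\sigma_{ij}G_t(j,j)\Big|.$$

**Lemma 3.** *Let $\tau\le1$ be a stopping time with $\int_0^\tau\Theta_t\,dt\le\beta_2$. Suppose that either $\operatorname{Im}A\le-\omega/\beta_1$, or $\Theta_t\le\beta_1$ for $t\le\tau$. Let $m\ge2$, and let $\beta=(\beta_1\beta_2)^{1/2}$ be sufficiently small, depending on $m$. For fixed matrices $f,v$,*
$$\Big\|\sup_{t\le\tau}|G_tW_tv|_\omega\Big\|_{L^m}\le C_m\beta|v|_\omega,\tag{14}$$
$$\|f^T(G_\tau-G_0)W_\tau v\|_{L^m}\le C_m(\beta+\beta_2)|G_0f|_\omega|v|_\omega.\tag{15}$$
*The bound (15) holds for $f^TG_\tau W_\tau v$ with $1+\beta_2$ in place of $\beta+\beta_2$.*

*Proof.* The process $u_t=v-G_tW_tv$ satisfies
$$du=-G\,dW\,u+G\mathcal Su\,dt,\qquad\mathcal S_{ik}=\delta_{ik}\sum_j\sigma_{ij}G_{jj}+\sigma_{ik}G_{ki}.$$
We have $\|\omega^{-1/2}\mathcal S\omega^{-1/2}\|_{\rm op}\le\Theta$. Under either hypothesis,
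$$\|\omega^{1/2}G\omega^{1/2}\|_{\rm op}\le\beta_1,\qquad\sum_j\sigma_{ij}|G\delta_j|^2_\omega\le\beta_1\Theta\,\omega_i.$$
In the first case this follows from the Ward identity.

In the norm $|\cdot|_\omega$, the drift is therefore at most $\beta_1\Theta|u|_\omega$. The rate of quadratic variation is at most $2\beta_1\Theta|u|^2_\omega$. The Burkholder–Davis–Gundy (BDG) inequality gives (14), after absorbing the term with $\sup|u-v|_\omega$.

Next, $f^T(u+G_0Wv)$ has differential
$$-(Gf)^TdW(u-v)-((G-G_0)f)^TdW\,v+(Gf)^T\mathcal Su\,dt.$$
The quadratic variation rate of $g^TdW\,h$ is at most $2|g|_\omega^2|h|_\omega^2$. Apply (14) to $v$ and to $G_0f$, and use BDG again. This gives (15). The last claim follows because $f^TG_0W_\tau v$ is a stopped Brownian motion. ∎

Fix $p'\ge2$. For a matrix $f$ with columns $f_y$ put
$$[f]_J=\Big(\sum_y|G^{(0)}f_y|_{\gamma_J}^{p'}\Big)^{1/p'},\qquad\|f^Tu\|_{p'}=\Big(\sum_y\|f_y^Tu\|^{p'}\Big)^{1/p'}.$$
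Unless stated otherwise, $p'=2$.

**Lemma 4.** *Let $u$ be a solution and $0\le J<J'\le\lambda$, with $J'\ge1$. Off $1/\lambda$,*
$$\|f^T(u^{(J')}-u^{(J)})\|_{p'}\le Cb\lambda^{20}[f]_{J'}\,|\chi_Ju^{(J')}|_{\gamma_{J'}}.$$

*Proof.* Put $\gamma=\gamma_{J'}$ and $\theta=\lambda^3$. We apply Lemma 3 to the interpolations $0\to J$, $0\to J'$ and $J\to J'$ with the absorber $\Gamma=\theta\gamma$. We apply it to the last one also with $\Gamma=\theta\gamma\chi_J$.

Take $\omega=Cb\Gamma/\theta$, so that $\beta_1=Cb/\theta$, and take $\beta_2=b\lambda^2$. By (11) and Lemma 2, $\mathbb E_k\Theta_t\le CbJ'$. Hence, off $1/\lambda$, we may take $\tau=1$, and $\|\Gamma^{1/2}G\Gamma^{1/2}\|\le\lambda^5$ at depths $J,J'$. Here $\beta^2=Cb^2/\lambda$. The increments are independent of $\mathcal F_k$, so Lemma 3 and Markov's inequality apply under $\mathbb P_k$.

With the second absorber, (14) gives $|u^{(J),\Gamma}|_\Gamma\le2|u^{(J'),\Gamma}|_\Gamma$. By (9), the vector $v=\chi_Ju^{(J)}$ then satisfies
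$$|v|_\gamma\le C\lambda^5|\chi_Ju^{(J')}|_\gamma.$$

With the first absorber, apply (14) to each column of $G^{(0),\Gamma}f$. By (9), replacing $G^{(0)}$ by $G^{(J),\Gamma}$ or by $G^{(J')}$ increases $[f]_{J'}$ by a factor at most $C\lambda^6$.

Finally, with $W=H^{(J')}-H^{(J)}$ and $G=G^{(J')}$,
$$f^T(u^{(J')}-u^{(J)})=-f^TG^\Gamma Wv+i(Gf)^T\Gamma G^\Gamma Wv.$$
Bound the first term by the last claim of Lemma 3 and the second by (14). ∎

**Lemma 5.** *Let $J\ge1$ and $J_m=2^mJ$. On the event that $|\chi_{J_m}u|_{1/d}\le e^{-J_m/9}U$ for all $m\ge0$, and off $e^{-cJ}$,*
$$|u-u^{(J)}|_{\gamma_J}\le Cbe^{-J/10}U,\qquad\|f^T(u-u^{(J)})\|_{p'}\le CbU\sum_me^{-J_m/10}[f]_{2J_m}.$$

*Proof.* Apply Lemma 4 between $J_m$ and $J_{m+1}$, with $\lambda=Ce^{\epsilon J_m}$ and a small absolute $\epsilon$. First take $f=\gamma_{J_{m+1}}^{1/2}$ and use Lemma 2(b). The numbers $x_m=|u-u^{(J_m)}|_{\gamma_{J_m}}$ vanish for large $m$, and satisfy
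$$x_m\le x_{m+1}+Cbe^{J_m/90}(e^{-J_m/9}U+x_{m+1}).$$
Downward induction gives $x_m\le Cbe^{-J_m/10}U$. Now sum Lemma 4 over $m$ for general $f$. ∎

### C. Decay near a cut

**Proposition 6.** *For sufficiently small $b$ the following hold in every domain $\Lambda$.*

*(a) Let $x$ be an integer or half-integer, $0\le l\le k$, and $f=2^{-l/2}1_{B_l}$. Then*
$$\mathbb P\big(\|G_{\Lambda\cap B_k}(E)f\|^2>2^{(k+l)/2}\big)\le C2^{-c(k-l)}.$$

*(b) Let $y$ be a half-integer and $d_i=\mathrm{dist}(i,y)+1/2$. Suppose $B(y,r)$ contains no source of $u$ and is at distance at least $c2^k$ from the centers. For $J\ge1$, off $e^{-cJ}$,*
$$\sum_{d_i\le re^{-J}}|u_i|^2/d_i\le e^{-2J/9}\|u\|^2/r.$$

*(c) Let $\Lambda,\Lambda'$ agree on $B_k$ and let the source lie in $B_{k-3}$. Any center other than $x$ is at distance at least $2^{k+2}$ from $x$. For $\lambda\ge1$, off $\lambda^{-c_0}$,*
$$\|u^\Lambda-u^{\Lambda'}\|\le b\lambda(2^k\eta)^{-1/2}\big(\|u^\Lambda\|+\|u^{\Lambda'}\|\big).$$
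*Here $c_0>0$ is an absolute constant.*

We record one consequence first. Take $\eta=b2^{-k}$ and $\lambda=b^{-1/4}$ in (c), and use (9) and Lemma 2(b). If both domains have at most $b^{-1/10}2^k$ sites, then off $b^c$,
$$\|u^\Lambda(E)-u^{\Lambda'}(E)\|\le b^{1/10}\|u^{\Lambda'}(E)\|.\tag{16}$$

*Proof.* We argue by induction on the radius, with $\alpha=1/10$. Assume (a) for radii up to $2^K$. We prove (b) and (c) for these radii, and then (a) for $2^{K+1}$ with constants independent of those assumed.

*Averaging over cuts.* Let $\pi(J)$ be the supremum of the failure probabilities in (b) over all such radii. It vanishes for $e^J>2^K$.

Cut along a ball whose radius is uniform in $[2n,4n]$. Suppose the annulus of radii $n/2$ and $6n$ contains no source and stays away from the centers. The mean of $|u|^2_{\gamma_J}$ over the radius is at most $CJ\|u\|^2/n$.

Apply (b) at the cut points, then Lemma 5, and then Lemma 4 between depths $0$ and $J\le\lambda$. Off $1/\lambda+e^{-cJ}+\sum_m\pi(J_m)$ this gives
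$$\|f^T(u-u^{(0)})\|\le Cb\Big\{\lambda^{C}[f]_J+\sum_me^{-J_m/10}[f]_{2J_m}\Big\}\frac{\|u\|}{\sqrt n},\qquad|u^{(0)}|_{\gamma_J}\le C\lambda^{C}\frac{\|u\|}{\sqrt n}.\tag{17}$$
The exponent of $\lambda$ is absolute.

*Proof of (b).* We may assume that $J$ is large. For $1\le2^l\le2re^{-J}$ put $D=\ln(r/2^l)$ and $f=2^{-l/2}1_{B(y,2^l)}$. Use (17) around $y$, with $n=r/16$, depth $2D$, and $\lambda=Ce^{\epsilon D}$. Here $f^Tu^{(0)}=0$, because the source lies outside the cut.

By Lemma 2(b), $[f]_{2J_m}\le e^{J_m/50}$ off $e^{-cJ_m}$. So the sum in (17) is $O(e^{-0.16D})$.

To bound $[f]_{2D}$, apply the second part of (17) to the solution $Gf$ in the intersection of $\Lambda$ with a ball around $y$ of dyadic radius in $(r/2,r]$. The event in (a) for this ball is independent of $\mathcal F_k$. Hence $[f]_{2D}\le C\lambda^Ce^{-D/4}$.

For small $\epsilon$ we obtain $\|f^Tu\|\le Ce^{-D/8}\|u\|/\sqrt r$. Summing the squares over $l$ gives the inequality in (b).

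The failure probabilities satisfy
$$\pi(J)\le Ce^{-cJ}+C\sum_D\sum_m\pi(2^{m+1}D),$$
where $D\ge J-1$ runs in steps of $\ln2$. Let $A=\sup_Je^{cJ}\pi(J)$, which is finite. Then $e^{cJ}\pi(J)\le C+A/2$ for $J$ above a constant. Thus $A\le C$.

*Proof of (c).* Use (17) with $n=2^{k-2}$, $J=\lambda$ and $f=\sqrt\eta\,\mathrm{Id}$. The cut solution $u^{(0)}$ is the same for both domains. By the Ward identity $[f]_J^2=\sum\gamma_J(i)\operatorname{Im}G^{(0)}_{ii}$, which Lemma 2(a) controls. Rename the resulting power of $\lambda$.

The constants in (b) enter only through a term $Ce^{-c\lambda}$, so $c_0$ is absolute. For $k<3$, cut along $B_k$ with $n=1$ and use Lemma 4 alone.

*Proof of (a).* Let $G_j$ be the resolvent in $\Lambda\cap B_j$ and $l_0=l+3$. For $j\ge l_0$ put
$$w_j=\big(\|G_j(E)f\|/\|G_{l_0}(E)f\|\big)^\theta,\qquad3\theta=\min(1/10,c_0/4).$$
We include in the induction the bound $\mathbb Ew_j\le1.1^{\theta(j-l_0)}$. Assume it up to $j\le K$.

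For $i\ge1$ set $j'=\max(j-i,l_0)$ and $\eta=2^{i-j'}$. Use (c) at radius $2^{j'}$ with $\lambda=2^{i/2}$. Also use (9) with $\|G_{j+1}(E)\|\le2^{j+i}$. Outside an event of $\mathbb P_{j-i}$-probability $C2^{-c_0i/2}$, these give
$$\|G_{j+1}(E)f\|\le C2^{3i}\|G_{j'}(E)f\|.$$
So Lemma 1 applies to $w_{j+1}$, with $A=C\,1.1^{\theta(j-l_0)}$. By (16), $w_{j+1}\le1.05^\theta w_j$ outside an event of $\mathbb P_j$-probability $Cb^c$. Therefore
$$\mathbb Ew_{j+1}\le(1.05^\theta+Cb^{c/2})\,1.1^{\theta(j-l_0)},$$
which closes the induction for small $b$.

Lemma 2(b) gives $\|G_{l_0}(E)f\|\le\lambda2^{l/2}$ with probability $1-C/\lambda$. Markov's inequality now gives (a), with absolute constants. ∎

We also need stability of the factor $\rho(\zeta)$ in (7). Put $\varrho^\Lambda(E')=\rho(\zeta^\Lambda(E'))/\rho(E)$ and $\varrho_l=\varrho^{B_l}(E)$. From now on constants may depend on $E$ and $q$.

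**Lemma 7.** *(a) If $\Lambda\supset B_l$ and $|E'-E|\le\sqrt b\,2^{-l}$, then $\mathbb E|\varrho^\Lambda(E')-\varrho_l|\le Cb^c2^{-cl}$.*

*(b) Suppose $|\Lambda|\le Cn$, $n\le N$, $\mathrm{dist}(x,\Lambda^c)\ge n^{0.9}$ and $\Gamma_i\le C/\mathrm{dist}(i,\Lambda^c)$. Define $\zeta^\Gamma$ by $(H_\Lambda-E-i\Gamma)^{-1}_{xx}=1/(V_x-\zeta^\Gamma)$. Then $\mathbb E\min(1,|\zeta^\Gamma-\zeta(E)|)\le Cn^{-c}$.*

*Proof.* In this proof $x$ is not deleted from $G$. Use Proposition 6(a,c) at radius about $\eta^{-1.1}$, for dyadic $\eta$. Once this radius is comparable to $N$, use (9) and Lemma 2(b) instead. With probability $1-C2^{-cj}$ we get
$$\|G(E+i\eta)\delta_x\|^2\le C\eta^{-0.8}\qquad\text{for all }\eta\le2^{-j}.$$
Integration in $\eta$ gives $|G_{xx}(E)-G_{xx}(z_j)|\le C2^{-j/5}$. The same holds at $E'$.

Take $j=\lfloor l/4\rfloor$. At height $2^{-j}$, changing $E$ to $E'$ changes $G_{xx}$ by at most $2^{-l/2}$. By Proposition 6(c), changing the domain changes it by $O(2^{-l/16})$, with probability $1-C2^{-cl}$. By (13) we may pass from $G_{xx}$ to $\zeta$. This gives the bound $C2^{-cl}$ in (a). Interpolate with the bound $Cb^c$, which follows from (13) directly.

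For (b), the same argument gives $\|G(E)\delta_x\|^2\le Cn^{0.8}$ with probability $1-Cn^{-c}$. Proposition 6(b) at the ends of $\Lambda$ then gives $|G\delta_x|_\Gamma^2\le Cn^{-0.05}$. Finally, $|G^\Gamma_{xx}-G_{xx}|\le2|G\delta_x|_\Gamma^2$. ∎

## IV. Resonances and moments

### A. Weighted estimates

Fix $1<q<q_c$, and put $p=2q$ and $\Delta=be^{-E^2/2}\ln2$. Choose $\alpha$ small compared with the exponents $c,c_0$ of Sec. III, and put $\delta=\alpha/20$. Write $u_l,Z_l,\psi_l$ for the quantities (6) in $B_l$ at energy $E$.

For every $\Lambda\supset B_l$, outside an event of $\mathbb P_l$-probability $Cb^c$,
$$Z^\Lambda(z_l)=(1+O(b^c))Z_l.\tag{18}$$
Indeed, let $j=l-\lfloor L/20\rfloor$. Replace $\Lambda$ by $B_j$ using Proposition 6(c). Replace $z_l$ by $E$ using (9) and Lemma 2(b). Then use (16) and (10).

Define
$$M_k=\sup_{\Lambda\supset B_k}\mathbb E\big[\varrho_kZ^\Lambda(z_k)^{1-q}\big].$$
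Then $M_0=1+o(1)$. We shall prove by induction on $k$ that
$$M_l\le C_12^{\delta(j-l)}M_j\qquad(0\le l\le j\le k),\tag{H$_k$}$$
where $C_1=e^{\kappa(q)+1}$.

Under (H$_k$) we have $M_k\ge c2^{-\delta k}$. By Lemma 7(a), factors $\varrho$ of scale at least $k/2$ can then be interchanged in the mean of a bounded variable, at a cost $o(M_k^2)$. We do this without further comment.

**Lemma 8.** *Assume* (H$_k$).

*(a) Let $\Lambda\supset B_k$, $|E'-E|\le\sqrt b\,2^{-k}$ and $0\le\eta\le2^{-k}$. Then*
$$\mathbb E\big[\varrho^\Lambda(E')Z^\Lambda(E'+i\eta)^{1-q};\Omega\big]\le CM_k\mathbb P_k(\Omega)^{1/2}+o(M_k).$$

*(b) Let $x\notin\Lambda$, $|\Lambda|\le Cn$ and $2^k\le n\le N$. Let $a$ be as in Lemma 2, with $1/(An)\le a_i\le C/\mathrm{dist}(i,\Lambda^c)$. At energy $E$, for $\lambda\ge1$,*
$$\mathbb E_k\sum_y|G^{a/\lambda}\delta_y|_a^p\le CA^C\lambda^{p-1}n^qM_k.$$
*Consequently $\sum_y|G\delta_y|_a^p\le\lambda^pn^qM_k$ off $A^C/\lambda$.*

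*(c) Let $l\ge k$, and let $\Lambda\supset B_l$ have diameter at most $CL2^l$. At energy $E$, off $L^C\lambda^{-c}$,*
$$\|u^\Lambda-u_l\|_p\le b\lambda M_k^{1/p}\|u^\Lambda\|.$$

*Proof.* (a) Use the factor $\varrho_{\lfloor k/2\rfloor}$. Let $4i\le k$. The spectral theorem and Proposition 6(c) give
$$Z^\Lambda(E'+i\eta)\ge cZ^\Lambda(z_{k-2i})\ge c'Z^{B_{k-i}}(z_{k-2i})\tag{19}$$
outside an event of $\mathbb P_{k-i}$-probability $C2^{-c_0i/2}$. This provides a majorant of mean at most $C2^{2\delta i}M_k$. For $4i>k$ use a constant majorant, which is at most $C2^{4\delta i}M_k$. Apply Lemma 1.

(b) Put $\Gamma=a/\lambda$, and let $u^\Gamma,\zeta^\Gamma$ be rooted at $y$. The Ward identity gives $|G^\Gamma\delta_y|_a^2=\lambda\operatorname{Im}G^\Gamma_{yy}$ and $\operatorname{Im}\zeta^\Gamma=|u^\Gamma|_a^2/\lambda$. Integration over $V_y$ gives
$$\mathbb E_{V_y}|G^\Gamma\delta_y|_a^p\le C\lambda^{p-1}|u^\Gamma|_a^{2-2q}\big[\varrho^\Lambda(E)+\min(1,|\zeta^\Gamma-\zeta(E)|)\big].$$

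We always have $An|u^\Gamma|_a^2\ge1$, and a tempered $w$ is bounded by $C2^{\alpha k}$. So the sites within $n^{0.9}$ of $\Lambda^c$ contribute an admissible amount. By Lemma 7(b), so does the second term in brackets.

For the other sites let $l\le k$ be largest with $2^{l+3}\le\mathrm{dist}(y,\Lambda^c)$. Replace $w$ by the infimum of its majorants at scales at most $l$. This does not depend on $V_y$, so the integration above is legitimate.

Now use the two centers $x,y$. For $\eta=2^{2i-l}$, identity (8) gives
$$\|u(E+i\eta)\|\le2\|u^\Gamma\|+\|G(E+i\eta)a^{1/2}\|\,|u^\Gamma|_a\le3(An)^{1/2}|u^\Gamma|_a.$$
The last step holds off $A4^{-i}$, by Lemma 2(a).

Combine this with (19) around $y$. We obtain majorants that are products of independent functions of the two balls. Lemma 1, with tempering exponent $1/10$, bounds the contribution of $y$ by
$$CA^C\lambda^{p-1}n^{q-1}2^{(\alpha+\delta)(k-l)}M_k.$$
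There are $O(2^l)$ sites with a given $l<k$, so summation proves the first claim. The second follows from (9), Lemma 2(b) and Markov's inequality.

(c) Cut along $B_l$ and take $J=\max(1,\epsilon\ln\lambda)$. Then $|u|_{\gamma_J}\le Ce^{J/2}2^{-l/2}\|u\|$. Apply Proposition 6(b) and Lemma 5. Then apply Lemma 4 between depths $0$ and $J$, with parameter $C\lambda^\epsilon$. In both lemmas take $f=\mathrm{Id}$ and $p'=p$.

By (b), applied on each side of the cut,
$$[\mathrm{Id}]_{J'}\le CL\lambda^\epsilon e^{J'/100}2^{l/2}M_k^{1/p}$$
off $(LJ')^C\lambda^{-\epsilon}e^{-J'/100}$. For small $\epsilon$ these bounds give (c). ∎

Part (c) and (16) show that, for such $\Lambda$ and off $b^c$,
$$\|\psi^\Lambda-\psi_l\|\le b^c,\qquad\|\psi^\Lambda-\psi_l\|_p\le b^c\big(\|\psi_l\|_p+M_k^{1/p}\big).\tag{20}$$

### B. One unit of renormalization time

Assume (H$_k$) in this subsection. Consider a *window* $k\le l\le k'$, where $k'-k\le\lceil1/\Delta\rceil$. Put $O_l=B_{l+1}\setminus B_l$.

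**Proposition 9.** *There are vectors $Y_l$ supported in $O_l$, independent of each other and of $\mathcal F_k$, with the following property. Put $\xi_l=\|Y_l\|^2$ and*
$$\hat\psi_k=\psi_k,\qquad\hat\psi_{l+1}=(\hat\psi_l-Y_l)/\sqrt{1+\xi_l}.$$
*Then off $b^c$, throughout the window,*
$$Z_l=(1+O(b^c))Z_k\prod_{k\le j<l}(1+\xi_j),\qquad\|\psi_l-\hat\psi_l\|_p\le b^c\big(\|\hat\psi_l\|_p+M_k^{1/p}\big).$$

*Proof.* Write $X\prec X'$ if $X\le b^{-\epsilon}X'$ off $b^A$, for all fixed $\epsilon,A>0$.

*One step.* Let $n=2^l$, $I=B_l$ and $O=O_l$. Take the ends of both $B_l$ and $B_{l+1}$ as cut points, and put $\gamma=\gamma_{L^2}$. Define
$$\|v\|_\circ=\sqrt n\,|v|_\gamma,\qquad\|v\|_*=\|v\|_\circ+M_k^{-1/p}\|v\|_p.$$
For the resolvent $G$ of either side put
$$Q=1+\|\gamma^{1/2}G\gamma^{1/2}\|+\mathcal T(G)+n^{-1/2}M_k^{-1/p}\Big(\sum_y|G\delta_y|_\gamma^p\Big)^{1/p}.$$
Lemmas 2 and 8(b) give $Q\le\lambda$ off $L^C/\lambda$. Moreover $Q_O$ is independent of $\mathcal F_l$. Put $\mu=b\sqrt{Q_IQ_O}$, and suppose that $\mu\le b^{1/4}$.

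Condition on $H_I$ and $H_O$, and switch on $W=H^{(L^2)}-H^{(0)}$ at real energy. In Lemma 3 take
$$\omega=Cb\gamma\sqrt{Q_O/Q_I}\ \text{ on }I,\qquad\omega=Cb\gamma\sqrt{Q_I/Q_O}\ \text{ on }O.$$
Then $\Theta_0\le C'\mu$. Stop when $\Theta=2C'\mu$.

The last claim of Lemma 3, with $f=\omega^{1/2}$ and $v=G_0\omega^{1/2}$, shows that the first term of $\Theta$ changes by $\prec\mu^2$. The second term changes by at most $\sum\omega_j|G_\tau(j,j)-G_0(j,j)|$. By the same claim and Minkowski's inequality, this is $\prec\sum\omega_j|G_0\delta_j|_\omega^2\le C\mu^2$. So $\tau=1$ off any power of $b$.

Apply (15) to $v=u_l$, separately for test vectors in $I$ and in $O$. This gives
$$\|u^{(L^2)}-u_l+G_OWu_l\|_*\prec\mu(\mu+bQ_O)\|u_l\|_\circ,\qquad\|G_OWu_l\|_*\prec bQ_O\|u_l\|_\circ.$$
Proposition 6(b) and Lemmas 2, 5 and 8(b) give $\|u_{l+1}-u^{(L^2)}\|_*\prec b^{10}\|u_{l+1}\|$. So we may replace $u^{(L^2)}$ by $u_{l+1}$ in the first bound.

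Given the past, the entries of $Wu_l$ are independent Gaussians. Rescale them to variances $S(\mathrm{dist}(x,j))$, and call the result $g$. It is independent of the past and of $H_O$.

Let $D$ be multiplication by $\mathrm{dist}(i,x)/n$. We have
$$(\sqrt{\sigma_{ij}}-\sqrt{\sigma_{xj}})^2\le Cb^2\gamma_i\gamma_jD_i^2.$$
For $D_i\le1/2$ this follows by differentiating $\sqrt S$, and otherwise from $\sigma_{ij}\le Cb^2\gamma_i\gamma_j$. Hence the $j$-th entry of $Wu_l-\|u_l\|g$ has variance at most $Cb^2\gamma_j|Du_l|_\gamma^2$. Therefore
$$u_{l+1}=u_l-\|u_l\|G_Og+e_l,\qquad\|e_l\|_*\prec\mu(\mu+bQ_O)\|u_l\|_\circ+bQ_O\|Du_l\|_\circ.\tag{21}$$

*Summing the errors.* Put $K=b^{-1/100}$ and write $Q_l=Q_{O_l}$. Truncate all the $Q$'s at $b^{-2}$, and use independence and Markov's inequality. Off $b^c$,
$$\sum_lbQ_l\le K,\qquad\sum_l\mu_l^2+\sum_l2^{k-l}bQ_l+\sum_{j<l}2^{j-l}b^2Q_jQ_l\le bK.$$
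In particular every $\mu_l\le b^{1/4}$. Proposition 6(b) also gives $\|u_k\|_\circ\le K\|u_k\|$ off $b^c$.

Put
$$a_l=K(bQ_l+\mu_l^2),\qquad h_l=\|Du_l\|_\circ/\|u_l\|,\qquad\epsilon_l=\|e_l\|_*/\|u_l\|.$$
Then $\|u_l\|_\circ\le C(1+h_l)\|u_l\|$. The two main terms in (21) have disjoint supports. So, as long as the sum of the earlier $\epsilon_j$ is small, $\|u_j\|\le2\|u_l\|$ for $j\le l$.

Write $u_l$ as $u_k$ plus its increments. This gives
$$h_l\le CK2^{k-l}+C\sum_{j<l}2^{j-l}a_j(1+h_j).$$
We have $\sum a_l\le2K^2$ and $\sum_{j<l}2^{j-l}a_ja_l\le CbK^4$. With $h^*=\max h_l$, it follows that
$$\sum a_lh_l\le CbK^4(1+h^*),\qquad h^*\le CK^2+C\sum a_lh_l.$$
Thus $h^*\le CK^2$, and (21) gives $\sum\epsilon_l\le b^{1/4}$. The smallness assumption is therefore preserved, by induction on $l$.

*Keeping the resonant term.* Expand $G_Og$ in eigenvectors of $H_O$. Let $Y^{\rm far}$ be the part with $|E_\alpha-E|>\eta$, where $\eta=b^{3/4}/n$. Its $y$-th entry has conditional variance at most $Cb^2n^{-2}\|G_O(E+i\eta)\delta_y\|^2$. By Lemmas 2(a) and 8(b),
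$$\mathbb E\|Y^{\rm far}\|^2\le Cb^{5/4},\qquad\mathbb E\|Y^{\rm far}\|_p^p\le Cb^{5/4}M_k.$$

Let $\mathcal N$ count the remaining eigenvalues. Minami's estimate [19] states that $\mathbb E\,\mathcal N(\mathcal N-1)\le C(n\eta)^2=Cb^{3/2}$. Let $Y_l$ be the remaining term if $\mathcal N=1$, and zero otherwise.

The window has $O(1/b)$ steps. So, off $b^c$, every $\mathcal N\le1$ and the far parts are negligible in both norms. The shells are disjoint, and iteration of (21) proves the proposition. ∎

**Lemma 10.** *Put $X_l'=P_q(Y_l/\|Y_l\|)/M_k$, with $X'_l=0$ if $Y_l=0$.*

*(a) For $\xi_0>0$, $\ \mathbb E[\min(\xi_l,\xi_0)(1+X'_l)]\le Cb\sqrt{\xi_0}$.*

*(b) Let $F(\xi,X)$ be bounded, zero for small $\xi$, and uniformly continuous in $(\ln\xi,\ln(1+X))$. Except for $O(L)$ values of $l$,*
$$\mathbb EF(\xi_l,X'_l)=\frac{2\Delta}\pi\int_0^\infty\mathbb EF\big(\xi,P_q(\psi_l)/M_k\big)\,\xi^{-3/2}d\xi+o(b).$$

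*Proof.* Apply (7) in $O_l$ and sum over the root $y$. An eigenvector $\psi$ at energy $E'$ gives $\xi=\langle\psi,g\rangle^2/(E'-E)^2$. Given $\psi$, the numerator is the square of a Gaussian of variance at most $Cb^2/n^2$.

Use Lemma 8(a) at the scale of $\mathrm{dist}(y,O_l^c)$, or at scale $k$ if that is smaller. With (H$_k$) it gives $\sum_y\mathbb E[\varrho Z^{1-q}]\le CnM_k$. This bounds the density of $\mathbb E\sum_\alpha P_q(\psi_\alpha)$ at $E'$. Integration over $E'$ proves (a).

For (b), assume $l\ge k+L$ and $2^l\le N/L$. Minami's estimate lets us ignore $\mathcal N\ge2$. Since $F$ vanishes for small $\xi$, the relevant part of the sum over $y$ and integral over $E'$ has mass $O(b)$. So errors that are $o(1)$ in probability are harmless.

Discard the roots within $n/L$ of $O_l^c$. By (13), replace $\rho(\zeta)$ by $\rho(E)$. By (8), Lemma 2(b) and Lemma 8(b), replace the rooted vector at $E'$ by that at $E$, in both norms.

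By (20), this vector is close to the one in a ball of radius about $n/L$ around $y$. Thus the variance of $\langle\psi,g\rangle$ is $(1+o(1))S(\mathrm{dist}(x,y))$ in probability. By (20) again and translation invariance, its IPR may be replaced in law by $P_q(\psi_l)$.

Changing variables from $E'$ to $\xi$ produces the measure $|\langle\psi,g\rangle|\,\xi^{-3/2}d\xi$. Its coefficient is
$$\rho(E)\sqrt{2/\pi}\sum_{y\in O_l}\sqrt{S(\mathrm{dist}(x,y))}=(1+o(1))\,2\Delta/\pi.\qquad∎$$

Put $R=\prod_{k\le l<k'}(1+\xi_l)$. For $r>1$,
$$\frac2\pi\int_0^\infty[1-(1+\xi)^{1-r}]\,\xi^{-3/2}d\xi=\kappa(r).$$
Hence Lemma 10 gives
$$\mathbb ER^{1-r}=e^{-\kappa(r)(k'-k)\Delta}+o(1).\tag{22}$$

### C. Moments at all sizes

**Proposition 11.** *For small $b$,* (H$_k$) *holds at all scales. Uniformly over windows,*
$$M_{k'}/M_k=e^{-\kappa(q)(k'-k)\Delta}+o(1).\tag{23}$$
*There is $\epsilon>0$ such that, uniformly in $k$,*
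$$\mathbb E\big[\varrho_kZ_k^{1-q}P_q(\psi_k)^\epsilon\big]\le CM_k^{1+\epsilon}.\tag{24}$$

*Proof.* Assume (H$_k$). By (18) and Proposition 9, off $b^c$,
$$Z^\Lambda(z_{k'})=(1+o(1))Z^{B_k}(z_k)R\tag{25}$$
for each $\Lambda\supset B_{k'}$. By Lemma 8(a), the exceptional event contributes $o(M_k)$ to the weighted means of both sides. Since $R$ is independent of $\mathcal F_k$,
$$\mathbb E[\varrho_{k'}Z^\Lambda(z_{k'})^{1-q}]=\mathbb E[\varrho_kZ^{B_k}(z_k)^{1-q}]\,\mathbb ER^{1-q}+o(M_k).$$
The case $k'=k$ identifies the first factor with $(1+o(1))M_k$. Now (22) gives (23). Multiplying (23) over consecutive windows gives (H$_{k+1}$) for small $b$.

For (24), put $\Psi_l=P_q(\psi_l)+M_l$ and
$$M'_l=\sup_{\Lambda\supset B_l}\mathbb E\big[\varrho_lZ^\Lambda(z_l)^{1-q}\Psi_l^\epsilon\big].$$
It suffices to show that $M'_l\le C_2M_l^{1+\epsilon}$. In the first window this holds for large $C_2$, by (23). Assume it up to $k$, and let $k'=k+\lceil1/\Delta\rceil$.

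We first need a crude bound. Use Proposition 6(c) with $\eta=\lambda^{1/2}2^{-l}$, together with (9) and Lemma 2(b). For $l\le k'$ they give $\|u_l\|\le C\lambda\|u_{k'}\|$, outside an event of $\mathbb P_l$-probability $C\lambda^{-c}$.

For $4i\le k$, sum Lemma 8(c) over the steps from $k-2i$ to $k'$, with $\lambda$ a large power of $2^i/b$. Using (10), we obtain
$$\Psi_{k'}\le(2^i/b)^{C_3}\Psi_{k-2i}$$
outside an event of $\mathbb P_{k-i}$-probability $C2^{-i}$.

Choose $\epsilon$ so that $C_3\epsilon\le\alpha/2$. With (19), this gives the majorants required by Lemma 1 for the variable in $M'_{k'}$, with $A=CC_2b^{-C_3\epsilon}M_k^{1+\epsilon}$. For $4i>k$ we again use constants. After decreasing $\epsilon$, an event of $\mathbb P_k$-probability $Cb^c$ contributes $o(1)C_2M_k^{1+\epsilon}$.

Outside such an event, (25) holds and Proposition 9 gives
$$\Psi_{k'}\le(1+o(1))\big[R^{-q}\Psi_k+M_k(C+\Xi)\big],\qquad\Xi=\sum_l\min(1,\xi_l)X'_l.$$
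The pair $(R,\Xi)$ is independent of $\mathcal F_k$, and $\mathbb E\Xi\le C$ by Lemma 10(a). Use $(a+a')^\epsilon\le a^\epsilon+a'^\epsilon$, then (22) and (23):
$$\frac{M'_{k'}}{M_{k'}^{1+\epsilon}}\le\big[e^{-\vartheta}+o(1)\big]C_2+C,\qquad\vartheta=\kappa(q(1+\epsilon))-(1+\epsilon)\kappa(q).$$
The last constant $C$ does not depend on $C_2$. Since $q<q_c$, we have $\vartheta>0$ for small $\epsilon$. A sufficiently large $C_2$ closes the induction. ∎

## V. The limiting distribution

We now prove the Theorem. Let $k$ be largest with $2^k\le N/8$. By (7), (16), (18), Lemma 8(a) and (23),
$$\langle P_q\rangle=(1+o(1))M_k,\qquad\ln M_k=-(\kappa(q)+o(1))\,t.$$
By (13) and (20), it remains to find the limit law of $P_q(\psi_k)/M_k$.

For $\tau\le0$ put
$$l=k+\lfloor\tau/\Delta\rfloor,\qquad X(\tau)=P_q(\psi_l)/M_k.$$
Since $t\to\infty$, this is eventually defined for each $\tau$.

**Moments of the limit points.** Sum (7) over the roots in $\Lambda=B_l$. Computing $\mathbb E\sum_\alpha\delta(E-E_\alpha)P_qF$ in two ways gives
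$$\sum_y\mathbb E\big[\varrho\,P_qF(P_q/M_l)\big]=\sum_y\mathbb E\big[\varrho\,Z^{1-q}F(P_q/M_l)\big].$$
Take $F$ continuous, with $F(X)$ and $XF(X)$ having finite limits at infinity.

By Lemma 8(a) and (H$_l$), the roots within $2^l/L$ of the boundary are negligible. At the other roots, (16) and (20) replace $\Lambda$ by the ball of radius $2^l$ around $y$. On the right side this step also uses Lemma 8(a).

So, asymptotically, the size-biased law of $P_q(\psi_l)/M_l$ is its law under the weight $\varrho_lZ_l^{1-q}/M_l$. This weight has total mass $1+o(1)$, and (24) bounds the $\epsilon$-th moment under it.

Taking $F=\min(1,A/X)$ shows that $X(\tau)$ is tight. It also shows that every limit point satisfies
$$\mathbb EX(\tau)=e^{-\kappa(q)\tau},\qquad\mathbb EX(\tau)^{1+\epsilon}\le Ce^{-(1+\epsilon)\kappa(q)\tau}.\tag{26}$$

**The kinetic equation.** Within a window, Proposition 9 replaces $\psi_l$ by $\hat\psi_l$, and
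$$P_q(\hat\psi_{l+1})=\frac{P_q(\hat\psi_l)+\xi_l^qP_q(Y_l/\|Y_l\|)}{(1+\xi_l)^q}.$$
By Lemma 10(a), the Laplace transform changes by $O(b)$ per step, and the jumps with $\xi_l\le\xi_0$ contribute $O(b\sqrt{\xi_0})$. Along a subsequence, the transforms of $X(\tau)$ therefore converge locally uniformly to some $\varphi(\tau,s)$.

Apply Lemma 10(b) to the larger jumps, pass to the limit, and then let $\xi_0\to0$. This gives
$$\partial_\tau\varphi(s)=\frac2\pi\int_0^\infty\Big[\varphi\Big(\frac s{(1+\xi)^q}\Big)\varphi\Big(\frac{s\xi^q}{(1+\xi)^q}\Big)-\varphi(s)\Big]\xi^{-3/2}d\xi.$$
Substitute $x=1/(1+\xi)$ and symmetrize under $x\leftrightarrow1-x$. The result is (3).

**Uniqueness.** We use a contraction estimate familiar from kinetic theory [14]. Let $\varphi,\varphi^*$ be Laplace transforms that solve (3) on $(-\infty,0]$ and satisfy (26). Put
$$h=\varphi-\varphi^*,\qquad D(\tau)=\sup_{s>0}|h(\tau,s)|/s^{1+\epsilon}.$$
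By (26), $D(\tau)\le Ce^{-(1+\epsilon)\kappa(q)\tau}$. Also $|\partial_sh|\le Cs^\epsilon$, locally uniformly in $\tau$.

With $y=1-x$, the difference of the integrands in (3) is
$$h(sx^q)\varphi(sy^q)+\varphi^*(sx^q)h(sy^q)-h(s)=O(ys^{1+\epsilon}).$$
So the region $y<y_0$ contributes $O(\sqrt{y_0}\,s^{1+\epsilon})$. On the rest $\nu$ has finite mass, and the first two terms are at most
$$Ds^{1+\epsilon}\big(x^{q(1+\epsilon)}+y^{q(1+\epsilon)}\big).$$

Apply Duhamel's formula and Gronwall's inequality, and let $y_0\to0$. For $\tau<0$ this gives
$$D(0)\le e^{\kappa(q(1+\epsilon))\tau}D(\tau)\le Ce^{\vartheta\tau}.$$
Letting $\tau\to-\infty$ shows that $D(0)=0$.

**Part (a).** Take $\varphi^*=\mathbb E\exp(-se^{-\kappa(q)\tau}X_q)$. It satisfies (26) if $1+\epsilon<x_q$. Every limit point is therefore the law of $X_q$.

**Part (b).** Here $\kappa(2)=2$. The density (5) has mean one and finite moments of order less than $3/2$. Multiplied by $e^{-2\tau}$, the corresponding variable has Laplace transform
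$$\varphi^*=(1+a)e^{-a},\qquad a=e^{-\tau}\sqrt{2s}.$$
We have $\partial_\tau\varphi^*=a^2e^{-a}$. The integrand in (3) equals
$$e^{-a}\big[(1+ax)(1+a(1-x))-1-a\big]=a^2e^{-a}x(1-x),$$
and $\int x(1-x)\,\nu(dx)=1$. So $\varphi^*$ solves (3), and uniqueness proves (b).

**Part (c).** For $1<q_1<q_2<q_c\le q$, log-convexity and monotonicity of $\ell^r$ norms give
$$P_{q_2}\big(P_{q_2}/P_{q_1}\big)^{(q-q_2)/(q_2-q_1)}\le P_q\le P_{q_2}^{q/q_2}.$$
By (a), $t^{-1}\ln P_{q_i}\to-\kappa(q_i)$ in probability. Let $q_1,q_2\uparrow q_c$ and use $\kappa'(q_c)=\kappa(q_c)/q_c$. Both bounds on $t^{-1}\ln P_q$ tend to $-q\kappa(q_c)/q_c$. ∎

## VI. Conclusions

For the real critical PRBM ensemble at a fixed energy, we have proved the following in the limit $b\to0$, $b\ln N\to\infty$, with no upper bound on $N$.

1. For $1<q<q_c$, the normalized IPR converges to the fixed point of the kinetic equation. The fluctuations of $\ln P_q$ stay of order one, so the fractal dimension does not fluctuate.
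2. The limit law has the tail index defined by $\kappa(qx_q)=x_q\kappa(q)$. For $q=2$ it is given by (5). The maximum of the limiting density of $\ln P_2$ is then $0.4625$. The value extrapolated numerically in [1] at $b=0.1$ is $0.51$.
3. For $q\ge q_c$, the typical exponent is linear in $q$.

At a fixed small $b$, our result places all limit points of the IPR distribution, as $N\to\infty$, close to the law of $X_q$. It does not show that there is only one such limit point, nor that the finite-$b$ distribution has an exact power-law tail. These questions, and the case of general $b$, are left open.

## References

1. A. D. Mirlin and F. Evers, Phys. Rev. B **62**, 7920 (2000); arXiv:cond-mat/0003332.
2. Y. V. Fyodorov and A. D. Mirlin, Phys. Rev. B **51**, 13403 (1995).
3. D. A. Parshin and H. R. Schober, Phys. Rev. Lett. **83**, 4590 (1999).
4. A. D. Mirlin, Y. V. Fyodorov, F.-M. Dittes, J. Quezada and T. H. Seligman, Phys. Rev. E **54**, 3221 (1996).
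5. L. S. Levitov, Phys. Rev. Lett. **64**, 547 (1990); Ann. Phys. (Leipzig) **8**, 697 (1999).
6. F. Evers and A. D. Mirlin, Rev. Mod. Phys. **80**, 1355 (2008).
7. C. Monthus and T. Garel, arXiv:1006.1510.
8. V. E. Kravtsov, A. Ossipov and O. M. Yevtushenko, arXiv:1104.3872.
9. P. von Soosten and S. Warzel, Electron. J. Probab. **23**, no. 70 (2018); arXiv:1811.10517.
10. J. Fan, F. Yang and J. Yin, arXiv:2604.12248.
11. Y. V. Fyodorov, M. Shcherbina and T. Shcherbina, arXiv:2611.12858.
12. A. Baldassarri, U. Marini Bettolo Marconi and A. Puglisi, Europhys. Lett. **58**, 14 (2002).
13. F. Slanina, Phys. Rev. E **69**, 046102 (2004).
14. L. Pareschi and G. Toscani, J. Stat. Phys. **124**, 747 (2006).
15. J. Bertoin, J. Eur. Math. Soc. **5**, 395 (2003).
16. J. Berestycki, S. C. Harris and A. E. Kyprianou, Ann. Appl. Probab. **21**, 1749 (2011).
17. P. R. Jelenković and M. Olvera-Cravioto, Adv. Appl. Probab. **44**, 528 (2012).
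18. F. Wegner, Z. Phys. B **44**, 9 (1981).
19. N. Minami, Commun. Math. Phys. **177**, 709 (1996).
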